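# Least Change Symmetric Quasi-Newton Updates Restricted to Subspaces, in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel found the symmetric update of least weighted Frobenius norm that satisfies a quasi-Newton equation and leaves the matrix unchanged on a given subspace. We treat $k$ equations, consistent with these conditions, and any weighted unitarily invariant norm. Every feasible change is matched or improved, eigenvalue by eigenvalue, by the block form of Schnabel's formula with its directions shifted along the residuals. That formula therefore contains a minimizer for each such norm. We also construct one update whose eigenvalue counts are controlled on a whole nested family of intervals at once. Under a feasible semidefinite lower bound which the current matrix obeys, a minimizing change of rank at most $3k$ exists, and $3k$ is sharp. If an upper bound is added, full rank may be needed even for $k=1$. For $k=1$ and a fixed weight, an explicit update is within a factor $\rho\approx1.1375$ of the minimum in all these norms, and no smaller factor can be guaranteed.

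## 1. Introduction

A quasi-Newton method maintains a symmetric $n\times n$ approximation $B$ to a Hessian, and replaces it by $\bar B$ as gradients are observed. If the columns of the $n\times k$ matrices $S$ and $Y$ are steps and the corresponding gradient differences, one asks that $\bar BS=Y$. Davidon (1975) asked in addition that $\bar B$ agree with $B$ on a subspace $Z$, whose dimension we call $m$. The feasible updates then form the set

$$\mathcal F=\{\bar B\mid \bar B=\bar B^T,\ \bar BS=Y,\ (\bar B-B)z=0\ \ \forall z\in Z\}.$$

We assume that $\mathcal F$ is nonempty. With $R=Y-BS$, it follows that $S^TR$ is symmetric and that $R^Tz=0$ on $Z$. Hence $\mathcal F$ contains

$$B(V)=B+RV^T+VR^T-V(S^TR)V^T\tag{1.1}$$

whenever $V^TS=I$ and $V^Tz=0$ on $Z$. We call such an $n\times k$ matrix $V$ *admissible*.

For $k=1$, Schnabel (1978, Theorem 3.4), extending Dennis and Moré (1977), proved that the member of $\mathcal F$ nearest to $B$ in a weighted Frobenius norm is (1.1) with an explicit $V$. Natural weights give his restricted DFP update and, for the inverse, his restricted BFGS update. The Frobenius theory has since been extended to affine constraints (Dennis and Schnabel (1979)), to several equations (Schnabel (1983), Gower and Gondzio (2014)), and to penalized equations (Gratton, Malmedy and Toint (2013), Scieur et al. (2021)).

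The spectral norm is covered by the extension theorems of Krein (1947) and of Davis, Kahan and Weinberger (1982). Adhikari and Alam (2014) give all the minimizers for these two norms. For one equation and no subspace, a multicriteria problem of Byrd, studied by Wolkowicz and Zhao (1995), treats all the eigenvalues of $B^{-1}\bar B$ together and leads to a part of the Broyden class.

We ask what survives of Schnabel's theorem when the norm is any unitarily invariant one, $k$ and $Z$ are arbitrary, and $\bar B$ may have to stay safely positive definite. There are three answers.

First, formula (1.1) survives: for each norm a minimizer is obtained by shifting Schnabel's $V$ along the residuals (Theorem 3.3). For $k=1$ we also find the best factor within which one update can minimize all the norms with a given weight (Corollary 3.4).

Second, take a continuous nested family of intervals that starts at $\{0\}$ and eventually contains the spectrum of some feasible change. Each interval has an explicit number $\nu$ such that every feasible change has at least $\nu$ eigenvalues outside it. We construct one change that has at most $\nu$ eigenvalues on either side, for all the intervals at once (Theorem 3.5). The spectral norm theorem is the case of one interval with $\nu=0$.

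Third, if $B\succeq L$ and the condition $\bar B\succeq L$ can be met, then a minimizing change of rank at most $3k$ exists for each norm. This rank is sharp, and with general two-sided bounds the rank can be $n$ (Theorems 3.8 and 3.9).

Section 2 collects the facts we need about norms and eigenvalues. Section 3 recalls the Frobenius result and proves the new ones. Section 4 discusses the choice of update and what is left open.

## 2. Mathematical Background

This section fixes the norms, and an ordering that compares two changes in all of them. Matrices are real, $|x|$ is the Euclidean length, and $A\preceq A'$ means that $A'-A$ is positive semidefinite.

*Definition 2.1.* Let $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ be the singular values of $A$. A *unitarily invariant norm* has the form $\|A\|_\Phi=\Phi(\sigma_1(A),\dots,\sigma_n(A))$, where $\Phi$ is a norm on $R^n$ unchanged by permutations and sign changes. For symmetric nonsingular $M$, the weighted norm is $\|A\|_{\Phi,M}=\|MAM\|_\Phi$.

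The choice $\Phi=l_p$ gives the Schatten $p$-norm, and $p=1,2,\infty$ give the trace, Frobenius and spectral norms. Every $\|A\|_\Phi$ is nondecreasing in each singular value. By Ky Fan's theorem, $\|A'\|_\Phi\le\|A\|_\Phi$ for all $\Phi$ if $\sum_{i\le j}\sigma_i(A')\le\sum_{i\le j}\sigma_i(A)$ for all $j$ (Bhatia (1997, Chapter IV)).

*Definition 2.2.* Let $E$ be symmetric, with positive and negative parts $E_+,E_-\succeq0$, so that $E=E_+-E_-$ and $E_+E_-=0$. Let $n_\pm(E)$ be the rank of $E_\pm$, and $\lambda_j^\pm(E)$ the $j$th largest eigenvalue of $E_\pm$. We write $E'\trianglelefteq E$ if

$$\lambda_j^+(E')\le\lambda_j^+(E)\quad\text{and}\quad\lambda_j^-(E')\le\lambda_j^-(E)\qquad\text{for all }j.$$

The relation is *strict* if one of these inequalities is strict.

If $E'\trianglelefteq E$, then $\sigma_j(E')\le\sigma_j(E)$ for all $j$, and so $\|E'\|_\Phi\le\|E\|_\Phi$ for all $\Phi$.

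**LEMMA 2.3.** *(a) Let $E$ be symmetric. Suppose that $E'=\Pi E\Pi$ for an orthogonal projection $\Pi$, or that $E'=G-H$ with $0\preceq G\preceq E_+$ and $0\preceq H\preceq E_-$. Then $E'\trianglelefteq E$, strictly unless $E'=E$.*

*(b) Let $G\succeq0$ and let $W$ have $r$ columns. Put $G[W]=G^{1/2}\Pi G^{1/2}$, where $\Pi$ projects orthogonally onto the range of $G^{1/2}W$. Then $0\preceq G[W]\preceq G$, $\;G[W]W=GW$, and $G[W]$ has rank at most $r$.*

*Proof.* For $\Pi E\Pi$ the inequalities are Cauchy's interlacing theorem. If none is strict, the Frobenius norms agree, which forces $\Pi E\Pi=E$. In the second case $G$ and $H$ have orthogonal ranges, so they are the positive and negative parts of $E'$. The inequalities follow from the monotonicity of eigenvalues, and equal traces force $G=E_+$ and $H=E_-$. Part (b) follows from $0\preceq\Pi\preceq I$ and $\Pi G^{1/2}W=G^{1/2}W$. ∎

The matrix $G[W]$ is Krein's smallest positive extension, also known as the Nyström approximation.

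## 3. Minimum Norm Symmetric Quasi-Newton Updates

We first restate the Frobenius result and identify the updates (1.1) by their inertia. Theorem 3.3 then treats a general norm, and Theorem 3.5 constructs one update for many norms. Theorems 3.8 and 3.9 add semidefinite bounds.

Throughout, $M$ is symmetric and nonsingular, $\mathcal F\ne\emptyset$, and $R$ has rank $k\ge1$. The rank assumption loses nothing when $R\neq0$. If $R\xi=0$ with $\xi\ne0$, we may adjoin $S\xi$ to $Z$ and drop an equation without changing $\mathcal F$.

We call $E=M(\bar B-B)M$ the *weighted change* of $\bar B$. Let $P$ project orthogonally onto $(M^{-1}Z)^\perp$, and put $\tilde S=PM^{-1}S$ and $\tilde R=MR$. Then $\bar B\in\mathcal F$ if and only if

$$E=E^T=PEP,\qquad E\tilde S=\tilde R.\tag{3.1}$$

In particular $\tilde S$ has rank $k$, $P\tilde R=\tilde R$, and $\tilde S^T\tilde R=S^TR$. Define

$$\mathcal S=\operatorname{range}\tilde S,\qquad \mathcal K=\operatorname{range}[\tilde S,\tilde R],\qquad V_0=M^{-1}\tilde S(\tilde S^T\tilde S)^{-1},\qquad R_0=R-V_0S^TR.$$

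The matrix $V_0+R_0K$ is admissible for every $k\times k$ matrix $K$. For $k=1$, $V_0$ is Schnabel's vector $v$ divided by $\langle v,s\rangle$.

**THEOREM 3.1 (Schnabel (1978), Gower and Gondzio (2014)).** *The unique minimizer over $\mathcal F$ of the Frobenius norm of $M(\bar B-B)M$ is $B(V_0)$.*

*Proof.* Let $Q$ project orthogonally onto $\mathcal S^\perp$. For any $E$ satisfying (3.1), the weighted change of $B(V_0)$ equals $E-QEQ$. This is orthogonal to $QEQ$ in the trace inner product. ∎

**LEMMA 3.2.** *For $\bar B\in\mathcal F$ the following are equivalent:*

*(i) $n_+(\bar B-B)\le k$ and $n_-(\bar B-B)\le k$;*

*(ii) $\bar B=B(V)$ for an admissible $V$;*

*(iii) $\bar B$ is the Frobenius minimizer for some weight.*

*If these hold and the range of $M(\bar B-B)M$ lies in $\mathcal K$, then $V$ can be taken of the form $V_0+R_0K$.*

*Proof.* Assume (i), and write $D=\bar B-B=FF^T-HH^T$, where $F$ and $H$ are $n\times k$ with columns in the range of $D$. We may multiply $F$ and $H$ on the right by orthogonal matrices. By the polar decomposition we may therefore assume that $S^TF$ and $S^TH$ are symmetric positive semidefinite.

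If $S^T(F+H)\xi=0$, then $F^TS\xi=H^TS\xi=0$. Hence $R\xi=DS\xi=0$, and $\xi=0$. Thus

$$V=(F+H)\,[S^T(F+H)]^{-1}$$

exists, and it is admissible. The columns of $\Omega=I-SV^T$ lie in $\ker V^T$, so $F^T\Omega=-H^T\Omega$ and $\Omega^TD\Omega=0$. Expanding the last equation gives (ii).

Under the additional hypothesis, the columns of this $V$ lie in $M^{-1}\mathcal K$, so $V=V_0K_1+RK$ for some $K_1,K$. The condition $S^TV=I$ gives $K_1=I-S^TRK$, that is, $V=V_0+R_0K$.

Assume (ii). The quadratic form of $\bar B-B$ vanishes on $\ker V^T$, which has codimension $k$. This gives (i). Also $VV^T+\Omega^T\Omega$ is positive definite and maps $S$ to $V$. If we use it as $M^{-2}$, then $PM^{-1}S=M^{-1}S$ and $V_0=V$, which gives (iii). Finally, (iii) implies (ii) by Theorem 3.1. ∎

We can now remove the restriction to the Frobenius norm.

**THEOREM 3.3.** *For every $\bar B\in\mathcal F$ there is a $k\times k$ matrix $K$ such that*

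$$\hat B=B(V_0+R_0K)\tag{3.2}$$

*satisfies $M(\hat B-B)M\trianglelefteq M(\bar B-B)M$, strictly unless $\hat B=\bar B$. Consequently, for every $\Phi$ the problem*

$$\min\{\|\bar B-B\|_{\Phi,M}\mid\bar B\in\mathcal F\}\tag{3.3}$$

*has a solution of the form (3.2). For a Schatten norm with $1\le p<\infty$, every solution has this form.*

*Proof.* Let $E$ be the weighted change of $\bar B$, and let $\Pi$ project orthogonally onto $\mathcal K$. Since $\mathcal K$ lies in the range of $P$, the matrix $E'=\Pi E\Pi$ satisfies (3.1). Set

$$\hat E=E'_+[\tilde S]-E'_-[\tilde S].$$

By Lemma 2.3(b), $\hat E\tilde S=E'\tilde S=\tilde R$, the range of $\hat E$ lies in $\mathcal K$, and $n_\pm(\hat E)\le k$. By Lemma 3.2, $\hat E$ is the weighted change of a matrix (3.2). Lemma 2.3(a) gives $\hat E\trianglelefteq E'\trianglelefteq E$, and one of these relations is strict unless $\hat E=E$.

Problem (3.3) has a solution because $\mathcal F$ is closed and nonempty. Applying the first part to any solution gives the remaining assertions. ∎

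By Lemma 3.2, each problem (3.3) thus has a solution which is exactly the update of Theorem 3.1 for another weight. Moreover,

$$B(V_0+R_0K)=B(V_0)+R_0XR_0^T,\qquad X=K+K^T-K(S^TR)K^T,$$

and the right side is feasible for every symmetric $X$. So (3.3) is a convex problem in $k(k+1)/2$ unknowns on a space of dimension at most $2k$, whatever $n$ and $m$ may be.

For $k=1$, Theorem 3.3 amounts after a change of variables to Byrd's efficient class, and we can be explicit. Put $\theta=|\tilde R|/|\tilde S|$. Let $a$ be the cosine of the angle between $\tilde S$ and $\tilde R$, and let $c=(1-a^2)^{1/2}$. Changing the signs of $B$ and $Y$ if necessary, we assume $a\ge0$. If $a=1$, then $R_0=0$ and $B(V_0)$ is optimal in all the norms. For $a<1$ and real $\alpha$ with $a<\alpha\le1/a$ (where $1/0=\infty$), define

$$\beta=\frac{1-a\alpha}{\alpha-a},\qquad B_\alpha=B(V_0)+\theta(\alpha-\beta-a)\frac{R_0R_0^T}{|MR_0|^2}.$$

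**COROLLARY 3.4.** *Let $k=1$ and $0\le a<1$.*

*(a) For $1<p<\infty$, the Schatten $p$-norm is minimized by $B_\alpha$, where $\alpha$ is the unique root of $\alpha^{p-1}(\alpha-a)=\beta^{p-1}(\beta+a)$. For $p=1$ take $\alpha=\min(a+c,1/a)$, and for $p=\infty$ take $\alpha=1$.*

*(b) Let $\rho\approx1.1375$ be the root in $(1,2)$ of $(1+\rho+\rho^2)^2=8\rho^3$. For $\alpha=\min(\rho,1/a)$,*

$$\|B_\alpha-B\|_{\Phi,M}\le\rho\,\|\bar B-B\|_{\Phi,M}\qquad\text{for all }\Phi\text{ and all }\bar B\in\mathcal F.$$

*If $a=(\rho/2)^{1/2}$, no member of $\mathcal F$ has this property with a smaller constant.*

*Proof.* Scale so that $\theta=1$. In the basis of $\mathcal K$ obtained by orthonormalizing $\tilde S,\tilde R$, the weighted change of (3.2) is $\begin{pmatrix}a&c\\c&x\end{pmatrix}$ with nonpositive determinant. Call its eigenvalues $\alpha>a$ and $-\beta\le0$. Then $x=\alpha-\beta-a$ and $(\alpha-a)(\beta+a)=c^2$, so the update is $B_\alpha$. Conversely, each $B_\alpha$ is feasible and has these eigenvalues. By Theorem 3.3 we need only compare the $B_\alpha$.

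Here $d\beta/d\alpha=-(\beta+a)/(\alpha-a)<0$, so differentiating $\alpha^p+\beta^p$ gives the stated equation. Its left side increases from $0$ and its right side decreases to $0$, so the root is unique and is the minimizer. Since $\beta=1$ at $\alpha=1$, the least spectral norm is $1$. Since $\alpha+\beta=(\alpha-a)+c^2/(\alpha-a)$, the least trace norm is $\omega=2c$ if $a\le c$, and $\omega=1/a$ if $a\ge c$. This proves (a).

For (b), the change has rank at most two. By Ky Fan's theorem it is enough to show that $\max(\alpha,\beta)\le\rho$ and $\alpha+\beta\le\rho\omega$. The first holds because $1\le\alpha\le\rho$. If $a\rho\ge1$, then $a>c$ and $\alpha+\beta=\omega$.

Otherwise $\alpha=\rho$. Put $a_*=(\rho/2)^{1/2}$. For $a\ge c$,

$$\rho\omega-(\alpha+\beta)=\frac{2\rho a^2-(1+\rho+\rho^2)a+\rho^2}{a(\rho-a)}=\frac{2\rho(a-a_*)^2}{a(\rho-a)}\ge0.\tag{3.4}$$

For $a\le c$ we have $(\alpha+\beta)/\omega=(w+1/w)/2$, where $w=(\rho-a)/c$. This is convex in $w$, and $dw/da=(a\rho-1)/c^3<0$. It is therefore largest either at $a=0$, where it is less than $\rho$, or at $a=c$, where (3.4) applies.

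Finally, let $a=a_*$, so that $a>c$ and $\rho<1/a<a+c$. If $\alpha\ge\rho$, the spectral norm is at least $\rho$ times its minimum. If $\alpha<\rho$, then $\alpha+\beta>\rho\omega$, because $\alpha+\beta$ decreases in $\alpha$ and (3.4) is an equality. ∎

For comparison, Schnabel's update has $x=0$. At $a^2=1/3$ its spectral norm is $2/\sqrt3\approx1.1547$ times the minimum.

We return to general $k$ and look for one update that controls the entire spectrum. Let $J_t=[\ell(t),u(t)]$ for $t\ge0$, where $\ell$ is continuous and nonincreasing, $u$ is continuous and nondecreasing, and $\ell(0)=u(0)=0$. Let $\nu(t)$ be the number of negative eigenvalues of the symmetric $k\times k$ matrix

$$\Delta(t)=(\tilde R-\ell(t)\tilde S)^T(u(t)\tilde S-\tilde R).$$

**THEOREM 3.5.** *(a) The weighted change of every $\bar B\in\mathcal F$ has at least $\nu(t)$ eigenvalues outside $J_t$.*

*(b) Suppose that $\nu(t)=0$ for some $t$. Then there is one update $\hat B$ of the form (3.2) whose weighted change has, for every $t\ge0$, at most $\nu(t)$ eigenvalues to the right of $J_t$ and at most $\nu(t)$ to the left.*

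*Proof.* Part (a) is the classical argument of Lehmann (1963). By (3.1),

$$\Delta(t)=\tilde S^T(E-\ell(t)I)(u(t)I-E)\tilde S.$$

The product of the two middle factors has one negative eigenvalue for each eigenvalue of $E$ outside $J_t$.

For (b) we prove the following statement by induction on $\dim\mathcal S$. Let $\mathcal S$ be a subspace of a Euclidean space $\mathcal K$, and let $T:\mathcal S\to\mathcal K$ be linear with $\langle Tx,y\rangle=\langle x,Ty\rangle$. Let $\nu(t)$ be the negative index of the symmetric form

$$q_t(x,y)=\langle Tx-\ell(t)x,\;u(t)y-Ty\rangle$$

on $\mathcal S$, and suppose that $\nu$ vanishes somewhere. Then $T$ has a symmetric extension $\hat E$ to $\mathcal K$ with the eigenvalue counts in (b).

If $T=0$, take $\hat E=0$. Otherwise $\nu(0)>0$, and there is a least $\tau>0$ for which $q_\tau$ is positive semidefinite. By continuity $q_\tau$ is singular. Write $\ell=\ell(\tau)$ and $u=u(\tau)$. We have $\ell<u$, since $q_\tau\ne q_0$.

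Choose $x_0\ne0$ in the kernel of $q_\tau$, and put

$$g=Tx_0-\ell x_0,\qquad h=ux_0-Tx_0.$$

Then $g\perp h$ and $g+h=(u-\ell)x_0$. For $x\in\mathcal S$, the equations $q_\tau(x_0,x)=q_\tau(x,x_0)=0$ read

$$\langle g,Tx\rangle=u\langle g,x\rangle,\qquad\langle h,Tx\rangle=\ell\langle h,x\rangle.$$

Let $\Pi_g,\Pi_h$ project orthogonally onto the spans of $g,h$; one of them may be zero. Set $\Pi=\Pi_g+\Pi_h$ and $E_1=u\Pi_g+\ell\Pi_h$. The last display says that $\Pi Tx=E_1x$ on $\mathcal S$. Writing $x'=(I-\Pi)x$, we obtain

$$q_t(x,x)=p_t(x)+\langle(Tx)'-\ell(t)x',\;u(t)x'-(Tx)'\rangle,\tag{3.5}$$

where

$$p_t(x)=(u-\ell(t))(u(t)-u)|\Pi_gx|^2+(\ell-\ell(t))(u(t)-\ell)|\Pi_hx|^2.$$

Both terms of $p_t$ are nonpositive for $t\le\tau$, and $p_\tau=0$.

If $x'=0$, then (3.5) gives $0\le q_\tau(x,x)=-|(Tx)'|^2$. Hence $T'x'=(Tx)'$ is a well-defined linear map from $\mathcal S'=(I-\Pi)\mathcal S$ into $\ker\Pi$. It is symmetric, because $\langle T'x',y'\rangle=\langle Tx,y\rangle-\langle E_1x,y\rangle$. The last term of (3.5) is its form $q_t'(x',x')$, whose negative index we call $\nu'(t)$.

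We have $\nu'(\tau)=0$, and $\dim\mathcal S'<\dim\mathcal S$ because $x_0'=0$. By induction $T'$ has an extension $E'$ to $\ker\Pi$ with counts bounded by $\nu'$. Then

$$\hat E=E_1+E'(I-\Pi)$$

is symmetric and extends $T$. All its eigenvalues lie in $J_\tau$, which settles the case $t\ge\tau$.

Let $t<\tau$. Choose a subspace $\mathcal L\subset\mathcal S$ that $I-\Pi$ maps bijectively onto a subspace of dimension $\nu'(t)$ on which $q_t'$ is negative definite. By (3.5), $q_t$ is negative definite on $\mathcal L$, so $\nu'(t)\le\nu(t)$. This is enough if $E_1$ has no eigenvalue outside $J_t$.

Otherwise either $g\ne0$ and $u>u(t)$, or $h\ne0$ and $\ell<\ell(t)$. Since $\Pi_gx_0=g/(u-\ell)$ and $\Pi_hx_0=h/(u-\ell)$, in both cases $p_t(x_0)<0$. For $y=x+\gamma x_0$ with $x\in\mathcal L$, (3.5) gives $q_t(y,y)\le q_t'(x',x')<0$ if $x\ne0$, and $q_t(y,y)=\gamma^2p_t(x_0)$ if $x=0$. Thus $\nu'(t)\le\nu(t)-1$. As $E_1$ adds at most one eigenvalue on each side of $J_t$, the induction is complete.

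Apply the statement to the map defined by $T\tilde S=\tilde R$, and extend $\hat E$ by zero on $\mathcal K^\perp$. Then (3.1) holds, and the counts at $t=0$ give $n_\pm(\hat E)\le k$. Lemma 3.2 gives the form (3.2). ∎

The proof is a finite construction. It makes at most $k$ changes of rank at most two, each restricted, in Davidon's sense, to vanish on the ranges of the earlier ones.

Let $\theta_1\ge\dots\ge\theta_k>0$ be the square roots of the eigenvalues of $(\tilde S^T\tilde S)^{-1}\tilde R^T\tilde R$. They are the nonzero singular values of the weighted change of the unsymmetric, Broyden-type update $B+RV_0^T$.

**COROLLARY 3.6.** *There is an update $\hat B$ of the form (3.2) whose weighted change $\hat E$ satisfies*

$$\max\{\lambda_j^+(\hat E),\lambda_j^-(\hat E)\}\le\theta_j\le\sigma_j(M(\bar B-B)M)\qquad(1\le j\le k)$$

*for all $\bar B\in\mathcal F$. Hence, for every $\Phi$,*

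$$\Phi(\theta_1,\dots,\theta_k)\le\min_{\bar B\in\mathcal F}\|\bar B-B\|_{\Phi,M}\le\|\hat B-B\|_{\Phi,M}\le\Phi(\theta_1,\theta_1,\dots,\theta_k,\theta_k),$$

*where the lists are padded with zeros or truncated to length $n$. In particular $\hat B$ is optimal in the spectral norm, and within a factor $2^{1/p}$ in every Schatten $p$-norm. If $S^TR=0$, the last two inequalities are equalities for every $\Phi$.*

*Proof.* For $J_t=[-t,t]$ we have $\Delta(t)=t^2\tilde S^T\tilde S-\tilde R^T\tilde R$, so $\nu(t)$ is the number of $\theta_j$ exceeding $t$. Apply Theorem 3.5(a) with $t<\theta_j$, and Theorem 3.5(b) with $t=\theta_j$ and $t=0$.

If $S^TR=0$, let $E$ satisfy (3.1), and put $\Sigma=I-2Q$ with $Q$ as in the proof of Theorem 3.1. Then $(E-\Sigma E\Sigma)/2$ has the nonzero eigenvalues $\pm\theta_j$. Its norm is at most $\|E\|_\Phi$ because $\Sigma$ is orthogonal. ∎

For these symmetric intervals, splitting off an extremal vector is the idea behind the lexicographically minimal, or superoptimal, completions of Davis (1976) and Woerdeman (1994). The unsigned consequence $\sigma_{2j-1}(\hat E)\le\theta_j$ is the counterpart of an inequality of Peller and Young (1994) for matrix functions, and we claim no priority for it. Bounds for eigenvalues of Hermitian completions were studied by Gohberg et al. (1992). What Theorem 3.5 adds is the separate count on each side, which yields formula (1.1), and the simultaneous treatment of an arbitrary nested family. The latter gives a positive definite update.

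Suppose that $B$ is positive definite. Let $\hat S$ be the projection of $S$ orthogonal to $Z$ in the metric $B$, and let $\hat Y=B\hat S+R$. For $k=1$ these are the vectors in Schnabel's restricted DFP and BFGS formulas. Every $\bar B\in\mathcal F$ satisfies $\hat S^T\bar B\hat S=\hat S^T\hat Y$, so a positive definite update can exist only if $\hat S^T\hat Y$ is positive definite. Let $d_p(B,\bar B)$ be the $l_p$ norm of the logarithms of the eigenvalues of $B^{-1}\bar B$.

**COROLLARY 3.7.** *Let $B$ and $\hat S^T\hat Y$ be positive definite. Define $t_1\ge\dots\ge t_k>0$ so that the numbers $4\sinh^2(t_j/2)$ are the eigenvalues of $(\hat S^T\hat Y)^{-1}R^TB^{-1}R$. Then there is a positive definite update $\hat B$ of the form (1.1) such that, for $1\le j\le k$, fewer than $j$ eigenvalues of $B^{-1}\hat B$ exceed $e^{t_j}$ and fewer than $j$ are below $e^{-t_j}$.*

*For every positive definite $\bar B\in\mathcal F$, at least $j$ eigenvalues $\mu$ of $B^{-1}\bar B$ satisfy $|\log\mu|\ge t_j$. Hence $d_p(B,\hat B)\le2^{1/p}d_p(B,\bar B)$ for $1\le p\le\infty$.*

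*Proof.* Take $M=B^{-1/2}$ and $J_t=[e^{-t}-1,e^t-1]$. Then $B^{-1}\bar B$ is similar to $I+E$. Also $\tilde S=B^{1/2}\hat S$ and $\tilde S+\tilde R=B^{-1/2}\hat Y$, which gives

$$\Delta(t)=4\sinh^2(t/2)\,\hat S^T\hat Y-R^TB^{-1}R.$$

So $\nu(t)$ is the number of $t_j$ exceeding $t$, and Theorem 3.5 applies as before. ∎

Since $d_p(B,\bar B)=d_p(B^{-1},\bar B^{-1})$, the same update serves for the matrix and for its inverse.

An exact solution of (3.3), on the other hand, need not be positive definite. A natural safeguard is to require $\bar B\succeq L$. Compression onto $\mathcal K$ can destroy this inequality, but a change of low rank still suffices.

**THEOREM 3.8.** *Let $L$ be symmetric with $L\preceq B$.*

*(a) For every $\bar B\in\mathcal F$ with $\bar B\succeq L$, there is $\hat B\in\mathcal F$ with $\hat B\succeq L$ such that*

$$M(\hat B-B)M\trianglelefteq M(\bar B-B)M,\qquad n_+(\hat B-B)\le2k,\qquad n_-(\hat B-B)\le k.$$

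*Thus, if (3.3) remains feasible under the constraint $\bar B\succeq L$, then for every $\Phi$ the constrained problem has a solution whose change has rank at most $3k$.*

*(b) Suppose also that $B\preceq U=L+\gamma M^{-2}$ with $\gamma>0$, and that some $\bar B\in\mathcal F$ satisfies $L\preceq\bar B\preceq U$. Then the minimizer of the weighted Frobenius norm under both bounds has a change of rank at most $4k+2m$.*

*Proof.* Put $N=M(B-L)M\succeq0$, so that the lower bound reads $N+E\succeq0$.

(a) Write $E_-[\tilde S]=HH^T$ with $H$ of size $n\times k$. Then

$$G:=N+E_+\succeq E_-\succeq HH^T,$$

so $GW=H$ for some $n\times k$ matrix $W$. Moreover $W^TGW\succeq W^THH^TW=(W^TGW)^2$, and hence $W^TGW\preceq I$.

Let $W_1=[\tilde S,W]$, and put

$$\hat E=E_+[W_1]-HH^T,\qquad \hat G=N+E_+[W_1]\succeq0.$$

Lemma 2.3(b) gives $\hat GW=GW=H$, so $\hat G^{1/2}W$ has spectral norm at most $1$. Therefore $HH^T=\hat GWW^T\hat G\preceq\hat G$, which is the inequality $N+\hat E\succeq0$. The range of $\hat E$ lies in that of $E$, and $\hat E\tilde S=E\tilde S$, so (3.1) holds. The remaining assertions follow from Lemma 2.3.

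(b) Suppose first that some feasible update satisfies both bounds strictly. Let $E$ be the minimizing weighted change, and let $\mathcal N=(\mathcal S+M^{-1}Z)^\perp$. The differences of solutions of (3.1) are the symmetric matrices with range in $\mathcal N$. The optimality conditions therefore give $\Gamma_1,\Gamma_2\succeq0$ with

$$(N+E)\Gamma_1=0,\qquad(N+E)\Gamma_2=\gamma\Gamma_2,\qquad x^TEx=x^T(\Gamma_1-\Gamma_2)x\quad(x\in\mathcal N).$$

The ranges of $\Gamma_1$ and $\Gamma_2$ lie in different eigenspaces of $N+E$, so they are orthogonal. If $x\in\mathcal N\cap\operatorname{range}\Gamma_1$, then $x^T\Gamma_1x=x^TEx=-x^TNx\le0$, and so $x=0$. Hence $\Gamma_1$ has rank at most $k+m$.

The form of $E$ is nonpositive on $(\mathcal N\cap\ker\Gamma_1)\oplus M^{-1}Z$, whose codimension is at most $2k+m$. Thus $n_+(E)\le2k+m$. The same argument with $\Gamma_2$ and $\gamma I-N\succeq0$ bounds $n_-(E)$.

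In general, widen both bounds by $\varepsilon M^{-2}$ and let $\varepsilon\downarrow0$. The minimizers are bounded. Any limit point is feasible and has at most the minimal norm, so it is the unique minimizer. The rank bound passes to the limit. ∎

Part (b) covers upper and lower bounds on the eigenvalues of $\bar B$ when $M=I$. The next theorem shows that the rank in (a) cannot be lowered, and that the relation between $U$ and $L$ in (b) cannot be dropped.

**THEOREM 3.9.** *Take the Frobenius norm, $M=I$ and $Z=\{0\}$.*

*(a) For every $k$, with $n=3k$, there are data with $0\prec L\prec B$ for which the least change subject to $\bar B\succeq L$ has rank $3k$.*

*(b) For $k=1$ and every even $n$, there are data with $0\prec L\prec B\prec U$ for which the least change subject to $L\preceq\bar B\preceq U$ has rank $n$.*

*Proof.* Suppose that

$$E=\Lambda S^T+S\Lambda^T+\Gamma_1-\Gamma_2,\qquad\Gamma_1,\Gamma_2\succeq0,\tag{3.6}$$

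where $E$ is negative definite on the range of $\Gamma_1$ and positive definite on the range of $\Gamma_2$. Let $\Pi_i$ project orthogonally onto $\ker\Gamma_i$. For large $\mu$, both $\mu\Pi_1-E$ and $\mu\Pi_2+E$ are positive definite, as their Schur complements show. Set

$$L=I,\qquad B=L+\mu\Pi_1-E,\qquad U=B+\mu\Pi_2+E,\qquad Y=(B+E)S.$$

Then $B+E=L+\mu\Pi_1=U-\mu\Pi_2$ is feasible. For any feasible $\bar B=B+E'$ we have $(E'-E)S=0$, and so

$$\operatorname{trace}E(E'-E)=\operatorname{trace}\Gamma_1(\bar B-L)+\operatorname{trace}\Gamma_2(U-\bar B)\ge0.$$

Hence $E$ is the unique least change. If $\Gamma_2=0$, the upper bound is not used. It remains to find nonsingular matrices (3.6).

(a) For $k=1$ take $S=e_1$, $\Lambda=e_2$, $\Gamma_2=0$ and $\Gamma_1=ww^T/9$, where $w=(1,-1,1)^T$. Then $w^TEw=-1$, and $E$ is nonsingular because $e_1,e_2,w$ are independent. For general $k$, take the direct sum of $k$ copies.

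(b) Let $n=2d$, $D=\operatorname{diag}(\sqrt1,\dots,\sqrt d)$ and $e=(1,\dots,1)^T$. Let $C_{ij}=(1-\varepsilon\delta_{ij})/(i+j)$. The matrix $(1/(i+j))$ is the Gram matrix of the functions $x^{i-1/2}$ on $[0,1]$, so $C$ is positive definite for small $\varepsilon>0$. Also $D^2C+CD^2=ee^T-\varepsilon I$. Take

$$W_\pm=\begin{pmatrix}I\\ \pm D\end{pmatrix},\quad \Gamma_1=W_+CW_+^T,\quad\Gamma_2=W_-CW_-^T,\quad S=\begin{pmatrix}e\\0\end{pmatrix},\quad\Lambda=\begin{pmatrix}0\\-D^{-1}e\end{pmatrix}.$$

Then $E=\begin{pmatrix}0&F^T\\F&0\end{pmatrix}$ with $F=2DC-D^{-1}ee^T$, and

$$W_\pm^TEW_\pm=\pm(DF+F^TD)=\mp2\varepsilon I.$$

This gives the required definiteness, and shows that $n_+(E)=n_-(E)=d$. ∎

When $B$ is nonsingular, the results have counterparts for the inverse. Replace $(B,S,Y,Z)$ by $(B^{-1},Y,S,BZ)$, and assume that the new feasible set is nonempty. Its nonsingular members are exactly the inverses of the nonsingular members of $\mathcal F$.

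## 4. Summary and Conclusions

Schnabel's formula does not depend on the Frobenius norm. For $k$ consistent equations and any restricting subspace, the family (3.2) contains a minimizer of every weighted unitarily invariant norm. The improving update in Theorem 3.3 has the same product with $S$ as the update it replaces. The rank bound $2k$ therefore persists when the equations are replaced by a penalty depending only on $\bar BS$, provided a minimizer exists.

If no particular norm is preferred, Corollary 3.4 gives the best possible guarantee for one equation, and Corollaries 3.6 and 3.7 give finite constructions for several. Among safeguards, a lower bound raises the rank bound from $2k$ to $3k$, while an unrelated upper bound can destroy low rank entirely.

For $k>1$ and a general norm, we obtain the minimizer from a small convex problem rather than in closed form. We have also not determined the analog of $\rho$ for $k>1$. It is at most $2/\sqrt3$, because $E\mapsto E-QEQ$ is a $2\times2$ block triangular truncation, whose Schur multiplier norm is known to have that value (see Levene (2014)). All the results concern a single update, and we make no claim about the convergence of methods built on them.
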